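\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\cl}{\operatorname{col}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Task-Aware Network Coding with Task-Agnostic Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In task-aware network coding, every node of a bandwidth-limited network applies a linear map to real vectors, and all of these maps are tuned to the tasks of the receivers. We ask whether the relays need to be tuned at all. In the noiseless model they do not. On every acyclic network, relays with random coefficients fixed in advance come arbitrarily close to the optimal task-aware loss, for all data and all tasks and with no extra bandwidth, provided that sources and receivers code over long blocks. With link noise there is a price. Suppose that a path contains at most $h$ relays, and that at noise level $\sigma$ the root-mean-square error may exceed that of a tuned code by $O(\sigma^\alpha)$, where $0<\alpha\le1$. We prove that the worst-case bandwidth expansion lies between $1+h\alpha$ and $1+(h+1)\alpha$, and equals $1+h\alpha$ whenever $1/\alpha$ is an integer. The lower bound holds for arbitrary fixed linear relays of any block length, even if they are designed for a known finite list of candidate tasks.
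\end{abstract}

\section{Introduction}

A sensing network usually outlives the tasks it serves. Models at the receivers are retrained and the data drift, while the switches or satellites in the middle are shared and hard to reprogram. It is therefore useful to know which nodes must change when a task changes.

\citet{cheng} formulated task-aware network coding over the butterfly network. Each edge carries a limited number of real coordinates, each receiver wants a linear function of the data, and all coding matrices, including that of the relay, are optimized together for the total mean-squared task loss. They compare this with a design in which no node knows the tasks, and find a substantial gain. Between these two designs lies a third, in which the sources and receivers know the tasks and the relays do not. \textit{How much is lost when the relays are task-agnostic?}

For multicast \citep{ahlswede} nothing is lost, because random coefficients suffice \citep{ho}. With different tasks at different receivers one expects otherwise, since a tuned relay cancels or avoids the interference that a random relay creates. We show that over the reals this expectation is wrong for the loss itself. What tuned relays buy is robustness to noise, and we determine how much bandwidth is needed to buy it back.

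\textbf{Related work}. Linear transform coding on general acyclic networks, with every node optimized, was studied by \citet{goela}. \citet{schwartz} use approximate real solutions of network coding problems, again with designed relays. The universal codes of \citet{hojaggi} concern multicast. The closest works to ours are \citet{das} and \citet{meng}, in which relays code at random and only the terminals adapt. They treat three unicast sessions with exact decoding over a finite field, and obtain rate $1/2$ per session under conditions on the network. We treat arbitrary networks and linear tasks, take the best tuned code as the benchmark, and allow designed relays in the converse.

Several of our tools are borrowed. Precoding with polynomials in the channel coefficients is due to \citet{cadambe}; see also \citet{shomorony}. Recovering a value of a degree-$h$ polynomial from $h+1$ points of a line goes back to \citet{beaver}, and related devices appear in ergodic alignment \citep{nazer} and coded computing \citep{yu}. At the endpoint $\alpha=1$ our construction is simply these two ideas combined, and it costs a factor $h+1$. To go below that factor we separate signals by powers of a small parameter, as in approximate bilinear algorithms \citep{bini}, and split them in a way suggested by wrap-around scheduling \citep{mcnaughton}. The converse uses the principal partition, or Harder--Narasimhan filtration, of a family of subspaces \citep{fujishige,faltings} and the inner product of filtrations \citep{totaro}. We prove the properties of these objects that we need.

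\textbf{Contributions}. First, we prove a lower bound on bandwidth that holds for all fixed linear relays (Theorem~\ref{thm:converse}). Second, we show that without noise, random relays approach the optimal task-aware loss on every acyclic network (Theorem~\ref{thm:noiseless}). Third, we give a scheme for every noise exponent (Theorem~\ref{thm:noisy}). It meets the lower bound when $1/\alpha$ is an integer and is within an additive $\alpha$ of it otherwise (Corollary~\ref{cor:main}).

\section{Preliminaries}

\subsection{Fixed Relays in Two Examples}

On the butterfly network of \citet{cheng} the question has an immediate answer. The coding node sends $M_1\phi_1+M_2\phi_2$, where $\phi_1,\phi_2$ come from the two sources and $M_1,M_2$ are square. The sources can apply $M_1$ and $M_2$ themselves, so a relay that adds its inputs serves every task.

This argument fails as soon as a relay has two inputs and two outputs. Let two sources feed one relay that serves two receivers, with one real number per edge. If the relay matrix $X$ is fixed, the end-to-end matrix is $M=DXE$ with $D$ and $E$ diagonal, and so
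\[
X_{12}X_{21}M_{11}M_{22}=X_{11}X_{22}M_{12}M_{21}.
\]
If $M$ can approach the identity, then $X_{12}X_{21}=0$. But then $M_{12}M_{21}=0$ for all $D,E$, and $M$ cannot approach the matrix that exchanges the two inputs. A tuned relay performs either task by routing. Any positive result must therefore use blocks.

\subsection{Polynomial Interpolation}

The real polynomials of degree at most $p$ in $d$ variables form a space of dimension $n_p=\binom{p+d}{d}$. A set of $n_p$ points of $\reals^d$ is \textit{$p$-unisolvent} if no nonzero such polynomial vanishes on it. Arbitrary values on such a set are then interpolated uniquely and linearly. The grid
\[
\Gamma_p=\{\beta\in\ints_{\ge0}^d:\ \beta_1+\dots+\beta_d\le p\}
\]
is $p$-unisolvent, because the polynomials $\prod_j\binom{\theta_j}{\beta_j}$, $\beta\in\Gamma_p$, have a unitriangular evaluation matrix on it. Hence the determinant that tests unisolvence is a nonzero polynomial in the points, and $n_p$ independent points drawn from a density are $p$-unisolvent almost surely. For $p\ge1$ we also have
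\begin{equation}\label{eq:ratio}
\frac{n_p}{n_{p+h}}=\prod_{j=1}^h\Big(1-\frac{d}{p+j+d}\Big)\ge1-\frac{hd}{p}.
\end{equation}

\section{Problem Formulation}

\textbf{Network}. The network $\mathcal G$ is a finite directed acyclic graph without isolated nodes, in which edge $e$ has a positive integer capacity $Z_e$. Nodes with no incoming edge are \textit{sources}, nodes with no outgoing edge are \textit{receivers}, and both are called \textit{terminals}. The other nodes are \textit{relays}. The \textit{depth} $h\ge1$ is the largest number of relays on a directed path.

\textbf{Data and tasks}. An \textit{instance} consists of a zero-mean random vector $x$ with finite covariance, a subvector of $x$ observed by each source, and a task matrix $K^{(i)}$ for each receiver $i$.

\textbf{Data transmission}. An $(N,k)$ code conveys $k$ independent samples $x[1],\dots,x[k]$ in $N$ uses of the network. Edge $e$ carries a vector in $\reals^{NZ_e}$, and every node applies a linear map to all that it observes or receives. The maps at the relays form the \textit{relay code}, and $N$ is its \textit{block length}. The encoders at the sources and the decoders at the receivers form the \textit{terminal code}.

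\textbf{Task objectives}. If receiver $i$ outputs $\hat x^{(i)}[s]$ for sample $s$, the loss is
\[
\loss=\frac1k\sum_{s=1}^k\sum_i\E\big\|K^{(i)}\big(x[s]-\hat x^{(i)}[s]\big)\big\|_2^2 .
\]
We call a $(1,1)$ code $C$ a \textit{one-shot code} and write $\loss(C)$ for its loss. The infimum $\loss^*=\inf_C\loss(C)$ is, on the butterfly, the optimal loss of \citet{cheng}. The loss of sending nothing is $\loss_{\max}=\sum_i\E\|K^{(i)}x\|_2^2$. An $(N_0,k_0)$ code is a one-shot code for stacked data and capacities $N_0Z_e$, so our results also cover comparisons with tuned codes of any given block length.

\textbf{Noise}. At noise level $\sigma$, every coordinate on every edge is perturbed by independent zero-mean noise of variance $\sigma^2$. We denote the resulting loss by $\loss_\sigma$. Encoders may depend on $\sigma$, but they must stay bounded as $\sigma\to0$, so that the transmitted power is bounded.

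\textbf{Task-agnostic relay problem}. Let $0<\alpha\le1$. A relay code of block length $N$ is \textit{$(k,\alpha)$-universal} if, for every instance and every one-shot code $C$, it can be completed to $(N,k)$ codes, one for each $\sigma$, with bounded encoders and
\begin{equation}\label{eq:universal}
\sqrt{\loss_\sigma}\le\sqrt{\loss(C)}+O(\sigma^\alpha)\qquad(\sigma\to0).
\end{equation}
The implied constant may depend on everything except $\sigma$. The tuned code $C$ itself satisfies Eq.~(\ref{eq:universal}) with $\alpha=1$ and $N=k$. The \textit{price} $\Pi_{\mathcal G}(\alpha)$ is the infimum of $N/k$ over $(k,\alpha)$-universal relay codes on $\mathcal G$. Our goal is to find its supremum $\Pi_h(\alpha)$ over networks of depth $h$.

\section{Analysis}

We first define a potential for families of subspaces and use it to derive a necessary condition for universality. We then give sufficient conditions, without and with noise.

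\subsection{A Potential for the Lower Bound}

If a relay applies invertible maps, the subspace occupied by interference cannot shrink, and one can count its dimension stage by stage. A designed relay may be singular and may discard interference, so we need a substitute for dimension. In this subsection all spaces are finite-dimensional over an arbitrary field.

Let $\bU=(U_a)_{a\in\ints_q}$ be a family of $q$ subspaces of $V$. For a subspace $W$ and $t\in\reals$, put
\[
\mu_\bU(W)=\frac1q\sum_a\dim(W\cap U_a),\qquad
\psi_\bU(t)=\max_W\big(\mu_\bU(W)-t\dim W\big).
\]
Call a maximizer \textit{$t$-optimal}, and let $W_\bU(t)$ be a $t$-optimal subspace of largest dimension. The following lemma says that a map which respects all but one member of a family almost respects these subspaces.

\begin{lemma}\label{lem:transport}
Let $\bU$ and $\bU'$ be families in $V$ and $V'$. Let $f:V\to V'$ be linear, with $fU_a\subseteq U'_a$ for all but at most $j$ indices $a$. If $W$ is $t$-optimal for $\bU$ and $t'\le t-j/q$, then $fW\subseteq W_{\bU'}(t')$.
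\end{lemma}

\begin{proof}
Put $W'=W_{\bU'}(t')$, $W^-=W\cap f^{-1}W'$ and $W^+=W'+fW$. Then $f$ induces an isomorphism $W/W^-\to W^+/W'$; let $c$ be the dimension of these quotients. Optimality of $W$ gives $\mu_\bU(W)-\mu_\bU(W^-)\ge tc$. Whenever $fU_a\subseteq U'_a$, the map $f$ embeds $(W\cap U_a)/(W^-\cap U_a)$ in $(W^+\cap U'_a)/(W'\cap U'_a)$. For each remaining index the first of these quotients has dimension at most $c$. Therefore
\[
\mu_{\bU'}(W^+)-\mu_{\bU'}(W')\ge(t-j/q)c\ge t'c .
\]
So $W^+$ is $t'$-optimal, and $W^+=W'$ by the choice of $W'$.
\end{proof}

Taking $f$ to be the identity shows that $W_\bU(t)$ is unique and decreases with $t$. It equals $V$ for $t\le0$ and $0$ for $t>1$. For decreasing families of subspaces $F(t)$ and $G(t)$, and a subspace $A$, define
\[
\deg_FA=\int_0^1\dim(A\cap F(t))\,dt,\qquad
\langle F,G\rangle=\int_0^1\!\!\int_0^1\dim(F(s)\cap G(t))\,ds\,dt .
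\]

\begin{lemma}\label{lem:dominate}
Let $F=W_\bU$. Then $\mu_\bU(A)\le\deg_FA$ for every subspace $A$, with equality if $A=F(t)$ for some $t$. Moreover $\langle F,F\rangle=2\int_0^1\psi_\bU(t)\,dt$.
\end{lemma}

\begin{proof}
Let $0=W_0\subsetneq\dots\subsetneq W_s=V$ be the values of $F$, and for $i\ge1$ let $t_i=\sup\{t:F(t)\supseteq W_i\}\in[0,1]$. Optimality is a closed condition in $t$, so both $W_{i-1}$ and $W_i$ are $t_i$-optimal. The function $\mu_\bU$ is supermodular, because $(A\cap U_a)+(A'\cap U_a)\subseteq(A+A')\cap U_a$. With $A_i=A\cap W_i$ we obtain
\[
\mu_\bU(A_i)-\mu_\bU(A_{i-1})\le\mu_\bU(W_{i-1}+A_i)-\mu_\bU(W_{i-1})\le t_i(\dim A_i-\dim A_{i-1}),
\]
with equality throughout when $A$ is a value of $F$. The right-hand sides sum to $\deg_FA$, which proves the first claim. With $e_i=\dim(W_i/W_{i-1})$, it follows that $\psi_\bU(t)=\sum_ie_i\max\{t_i-t,0\}$. Since $\langle F,F\rangle=\sum_ie_it_i^2$, the second claim follows.
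\end{proof}

Now let $\dim V=\nu$, and let $\bS$ and $\bT$ be families with $T_a\subseteq S_a$ and $\dim(S_a/T_a)=\rho>0$ for all $a$. Later, $T_a$ will contain the interference under task $a$, and $S_a/T_a$ will carry the signal. Define
\[
\Phi=\int_0^1\big(\psi_\bS(t)-\psi_\bT(t)\big)dt,\qquad
\lambda(W)=\mu_\bS(W)-\mu_\bT(W).
\]
We call $\Phi$ the \textit{potential} of the pair. The number $\lambda(W)$ is the average dimension of the image of $W\cap S_a$ in $S_a/T_a$, so it lies in $[0,\rho]$.

\begin{lemma}\label{lem:gap}
We have
\[
\int_0^1\lambda(W_\bS(t))\,dt\ge\Phi+\frac{\rho^2}{2\nu},\qquad
\int_0^1\lambda(W_\bT(t))\,dt\le\Phi-\frac{\rho^2}{2\nu}.
\]
\end{lemma}

\begin{proof}
Let $F=W_\bS$ and $G=W_\bT$. By Lemma~\ref{lem:dominate}, the first integral is at least $\langle F,F\rangle-\langle F,G\rangle$, the second is at most $\langle F,G\rangle-\langle G,G\rangle$, and $2\Phi=\langle F,F\rangle-\langle G,G\rangle$. Both claims thus reduce to
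\begin{equation}\label{eq:distance}
\langle F,F\rangle-2\langle F,G\rangle+\langle G,G\rangle\ge\rho^2/\nu .
\end{equation}
Any two chains of subspaces have a common adapted basis $v_1,\dots,v_\nu$, meaning that each member of either chain is spanned by some of the $v_j$. Let $f_j=\sup\{t:v_j\in F(t)\}$ and $g_j=\sup\{t:v_j\in G(t)\}$. The left side of Eq.~(\ref{eq:distance}) equals $\sum_j(f_j-g_j)^2$. By Lemma~\ref{lem:dominate} with $A=V$, we have $\sum_j(f_j-g_j)=\deg_FV-\deg_GV=\rho$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The next lemma will control the potential at the sources and at the receivers.

\begin{lemma}\label{lem:ends}
Let $J:V\to V$ be linear, with $\dim\ker J=\kappa$. If $T_a=JS_a$ for all $a$, then $\Phi\ge\rho^2/(2\kappa)$. If $S_a=J^{-1}T_a$ for all $a$, then $\Phi\le\rho-\rho^2/(2\kappa)$.
\end{lemma}

\begin{proof}
Either hypothesis implies $\rho\le\kappa$. Since $0\le\lambda\le\rho$, we always have $0\le\psi_\bS-\psi_\bT\le\rho$. Fix $t\in[0,1]$.

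In the first case let $W=W_\bT(t)$. Then $\dim J^{-1}W\le\dim W+\kappa$. Also $J$ maps $J^{-1}W\cap S_a$ onto $W\cap T_a$, with kernel $S_a\cap\ker J$ of dimension $\rho$. Using $J^{-1}W$ as a candidate for $\psi_\bS(t)$ gives $\psi_\bS(t)-\psi_\bT(t)\ge\max\{\rho-t\kappa,0\}$, and we integrate.

In the second case let $W=W_\bS(t)$ and $c=\dim(W\cap\ker J)\le\kappa$. Then $\dim JW=\dim W-c$ and $\dim(JW\cap T_a)\ge\dim(W\cap S_a)-c$. Using $JW$ as a candidate for $\psi_\bT(t)$ gives $\psi_\bS(t)-\psi_\bT(t)\le\min\{(1-t)\kappa,\rho\}$, and we integrate again.
\end{proof}

\subsection{Necessary Condition}

We start with an algebraic statement. In it, $\epsilon^m$ stands for the noise level and $\epsilon^r$ for the permitted error. For $a\in\ints_q$ write $\bar a=(a,\dots,a)\in\ints_q^h$. For $b\in\ints_q^h$ write $X_b=X_{h,b_h}\cdots X_{1,b_1}$, and let $\delta_{b,\bar a}$ be $1$ if $b=\bar a$ and $0$ otherwise.

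\begin{theorem}\label{thm:algebra}
Let $\mathbb F$ be a field, $1\le r\le m$, and $R=\mathbb F[\epsilon]/(\epsilon^m)$. For $1\le l\le h$ and $a\in\ints_q$, let $X_{l,a}\in R^{N\times N}$, $E_a\in R^{N\times k}$ and $D_a\in R^{k\times N}$, where $k\ge1$. If
\begin{equation}\label{eq:algebra}
D_aX_bE_a=\delta_{b,\bar a}\,\epsilon^{m-r}I\qquad\text{for all }a\in\ints_q,\ b\in\ints_q^h,
\end{equation}
then
\[
\frac Nk\ge\Big(1+\frac{hr}{m}\Big)\frac{q}{q+h}.
\]
\end{theorem}

\begin{proof}
Regard $V=R^N$ as an $\mathbb F$-space of dimension $\nu=mN$. Multiplication by $\epsilon^r$ is a map $J:V\to V$ whose kernel has dimension $\kappa=rN$. Put $\rho=rk$. The proof has three steps.

$\bullet$ i) \textit{The subspaces.} Let $A_{0,a}=E_a$ and $A_{l,a}=X_{l,a}A_{l-1,a}$, and let $\cl(\cdot)$ denote the $R$-span of the columns. Put $T_{0,a}=\epsilon^r\cl(E_a)$. For $1\le l\le h$, let $T_{l,a}$ be the common kernel of the matrices $D_aX_{h,b_h}\cdots X_{l+1,b_{l+1}}$ over all $b_{l+1},\dots,b_h$; in particular $T_{h,a}=\ker D_a$. For $0\le l\le h$ put $S_{l,a}=T_{l,a}+\cl(A_{l,a})$.

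By Eq.~(\ref{eq:algebra}), $A_{l,a}u\in T_{l,a}$ holds exactly when $\epsilon^{m-r}u=0$, that is, when $u\in\epsilon^rR^k$. (For $l=0$, one direction follows by applying $D_aX_{\bar a}$ and the other is immediate.) So $A_{l,a}$ identifies $R^k/\epsilon^rR^k$ with $S_{l,a}/T_{l,a}$, which therefore has dimension $\rho$. Next, $X_{l,c}T_{l-1,a}\subseteq T_{l,a}$ for every $c\in\ints_q$. This holds by definition for $l\ge2$, and by Eq.~(\ref{eq:algebra}) for $l=1$. Consequently $X_{l,a}$ induces an isomorphism
\begin{equation}\label{eq:iso}
S_{l-1,a}/T_{l-1,a}\longrightarrow S_{l,a}/T_{l,a},
\end{equation}
while Eq.~(\ref{eq:algebra}) gives
\begin{equation}\label{eq:kill}
X_{l,c}S_{l-1,a}\subseteq T_{l,a}\qquad\text{whenever }c\ne a .
\end{equation}
Let $\Phi_l$ and $\lambda_l$ be the quantities attached to the families $\bS_l=(S_{l,a})_a$ and $\bT_l=(T_{l,a})_a$.

$\bullet$ ii) \textit{One stage.} Fix $a$. By Eq.~(\ref{eq:kill}), $X_{l,a}$ maps every member of $\bS_{l-1}$, except the one with index $a$, into the corresponding member of $\bT_l$. Lemma~\ref{lem:transport} yields
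\[
X_{l,a}W_{\bS_{l-1}}(t)\subseteq W_{\bT_l}(t-1/q).
\]
Hence the isomorphism (\ref{eq:iso}) sends the image of $W_{\bS_{l-1}}(t)\cap S_{l-1,a}$ into the image of $W_{\bT_l}(t-1/q)\cap S_{l,a}$. Averaging dimensions over $a$ gives
\[
\lambda_{l-1}\big(W_{\bS_{l-1}}(t)\big)\le\lambda_l\big(W_{\bT_l}(t-1/q)\big).
\]
Integrate over $t\in[0,1]$. Since $0\le\lambda_l\le\rho$, the shift by $1/q$ adds at most $\rho/q$ to the integral on the right. Applying Lemma~\ref{lem:gap} to both sides, we get
\begin{equation}\label{eq:step}
\Phi_l-\Phi_{l-1}\ge\frac{\rho^2}{\nu}-\frac\rho q .
\end{equation}

$\bullet$ iii) \textit{The two ends.} By definition $T_{0,a}=JS_{0,a}$. Since $D_aA_{h,a}=\epsilon^{m-r}I$, we also have
\[
S_{h,a}=\{v:D_av\in\epsilon^{m-r}R^k\}=\{v:\epsilon^rD_av=0\}=J^{-1}T_{h,a}.
\]
So $\Phi_h-\Phi_0\le\rho-\rho^2/\kappa$ by Lemma~\ref{lem:ends}. Summing Eq.~(\ref{eq:step}) over $l$ and dividing by $\rho$ gives
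\[
\frac\rho\kappa+\frac{h\rho}{\nu}\le1+\frac hq .
\]
The left side equals $(1+hr/m)\,k/N$.
\end{proof}

We apply this to the $h$-stage butterfly network of radix $q$, denoted by $\mathcal G_{q,h}$. Its edges are the pairs $(l,j)$ with $0\le l\le h$ and $j\in\ints_q^h$, and each has capacity one. Edge $(0,j)$ leaves source $j$, and edge $(h,j)$ enters receiver $j$. For $1\le l\le h$, stage $l$ has one relay for each set of $q$ labels that differ only in digit $l$. This relay has incoming edges $(l-1,j)$ and outgoing edges $(l,j)$ for those labels $j$.

For $a\in\ints_q$, the \textit{shift instance} $a$ is defined as follows. The data $(x_j)_{j\in\ints_q^h}$ have identity covariance, source $j$ observes $x_j$, and the task of receiver $j+\bar a$ is $x_j$. Tuned relays achieve zero loss by routing, with stage $l$ adding $a$ to digit $l$ of the label.

\begin{theorem}\label{thm:converse}
Fix any relay code of block length $N$ on $\mathcal G_{q,h}$. Suppose that for each of the $q$ shift instances it can be completed to $(N,k)$ codes with bounded encoders and $\loss_\sigma=O(\sigma^{2\alpha})$. Then
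\[
\frac Nk\ge(1+h\alpha)\frac{q}{q+h}.
\]
In particular, this bound holds for every $(k,\alpha)$-universal relay code on $\mathcal G_{q,h}$.
\end{theorem}

\begin{proof}
Stack the signals on the edges $(l,j)$, $j\in\ints_q^h$, into a vector of length $q^hN$. The matrix of stage $l$ is a sum $\sum_{c\in\ints_q}X_{l,c}$, where $X_{l,c}$ keeps the blocks that add $c$ to digit $l$. For instance $a$, let $E_a$ be the block diagonal matrix of the encoders. Let $D_a$ collect the decoders, each followed by its task matrix, with rows ordered so that the estimates of $x_j$ form block $j$.

The end-to-end matrix is $\sum_bD_aX_bE_a$. The term with index $b$ is supported on the blocks $(j+b-\bar a,\,j)$, so different terms have disjoint supports. Counting only the noise on the last edges, we find
\[
k\loss_\sigma\ge\sum_b\|D_aX_bE_a-\delta_{b,\bar a}I\|_F^2+\sigma^2\|D_a\|_F^2 .
\]
Choose positive integers with $r_0/m_0\le\alpha$. Put $s=\sigma^{1/m_0}$ and $\tilde D_a=s^{m_0-r_0}D_a$. Then $\tilde D_a$ stays bounded as $s\to0$, and for some constant $c_0$ and all small $s>0$,
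\begin{equation}\label{eq:semialg}
\|\tilde D_aX_bE_a-\delta_{b,\bar a}s^{m_0-r_0}I\|_F\le c_0s^{m_0}\qquad\text{for all }a,b .
\end{equation}

The tuples $(s,(E_a,\tilde D_a)_a)$ with $s>0$ that satisfy Eq.~(\ref{eq:semialg}) form a semialgebraic set $\Sigma$. By boundedness, its closure contains a point with $s=0$. The curve selection lemma \citep[Proposition~8.1.13]{bochnak} states that for any point in the closure of a semialgebraic set, there is a real-analytic curve $\gamma$ on $(-1,1)$ such that $\gamma(0)$ is that point and $\gamma(\epsilon)$ lies in the set for $0<\epsilon<1$. Along such a curve for $\Sigma$ we have $s=\epsilon^e\omega(\epsilon)$ with $e\ge1$ and $\omega(0)\ne0$. The matrices inside the norms in Eq.~(\ref{eq:semialg}) are analytic in $\epsilon$ and vanish to order at least $em_0$.

Divide $\tilde D_a$ by $\omega^{m_0-r_0}$ and reduce all Taylor series modulo $\epsilon^{em_0}$. This gives Eq.~(\ref{eq:algebra}) with $m=em_0$, $r=er_0$, and matrix sizes $q^hN$ and $q^hk$. Apply Theorem~\ref{thm:algebra} and let $r_0/m_0$ tend to $\alpha$.
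\end{proof}

The case $m=r=1$ of Theorem~\ref{thm:algebra} also applies to classical linear network coding. Over any field, fixed linear relays on $\mathcal G_{q,h}$ that allow exact linear decoding of the $q$ shifts need $N/k\ge(h+1)q/(q+h)$.

\subsection{Sufficient Conditions}

Let $\mathcal G$ be any network of depth $h$. The entries of the relay matrices of a one-shot code form a vector $\theta\in\reals^d$, which we call its \textit{setting}. If $u$ stacks the outputs of the sources, then without noise the stacked inputs of the receivers are $H(\theta)u$. Each entry of $H(\theta)$ is a sum, over paths, of products with one factor per relay \citep{koetter}. It is therefore a polynomial of degree at most $h$.

The \textit{random relay code of order $p$} has block length $N=n_{p+h}$. In use $t$ the relays apply a setting $\theta_t$, where $\theta_1,\dots,\theta_N$ are drawn once, independently, from a density, and are known to the terminals. We use only the almost sure property that these points are $(p+h)$-unisolvent, and we assume it from now on. It allows the terminals to replace the random settings by settings of their own choice.

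\begin{lemma}\label{lem:virtual}
Let $P\subset\reals^d$ be $p$-unisolvent. With the random relay code of order $p$, there is linear processing at the terminals, depending only on $P$ and the $\theta_t$, that takes arbitrary stacked source outputs $(u_\pi)_{\pi\in P}$ and delivers $(H(\pi)u_\pi)_{\pi\in P}$ to the receivers. The added noise does not depend on the $u_\pi$ and has root-mean-square size $O(\sigma)$.
\end{lemma}

\begin{proof}
Let $u(\cdot)$ be the vector polynomial of degree at most $p$ with $u(\pi)=u_\pi$ on $P$. In use $t$ the sources send $u(\theta_t)$. The receivers see the values at the $\theta_t$ of the polynomial $H(\cdot)u(\cdot)$, whose degree is at most $p+h$. They interpolate it and evaluate it on $P$. These operations act on each coordinate separately, so no cooperation between terminals is needed. The link noise passes through fixed linear maps.
\end{proof}

We call the points of $P$ \textit{virtual uses}. They cannot all equal the tuned setting, but they can all be close to it.

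\begin{theorem}\label{thm:noiseless}
Fix the random relay code of order $p\ge1$, and let $k=N$. Without noise, for every instance,
\[
\inf_{\textup{terminal codes}}\loss\ \le\ \loss^*+\frac{hd}{p}\,\loss_{\max}.
\]
\end{theorem}

\begin{proof}
Let $C$ be a one-shot code with setting $\theta^*$. The set $P=\theta^*+\eta\Gamma_p$ is $p$-unisolvent for every $\eta>0$. Send one sample through each virtual use, with the encoders and decoders of $C$. As $\eta\to0$, the loss on each of these $n_p$ samples tends to $\loss(C)$, because $H$ is continuous. Estimate the other samples by zero. By Eq.~(\ref{eq:ratio}) they form a fraction at most $hd/p$ of the block. Now take the infimum over $C$.
\end{proof}

As $\eta\to0$ this scheme becomes very ill-conditioned. To control noise we keep $P$ fixed and introduce a small parameter only within short groups of virtual uses.

\begin{theorem}\label{thm:noisy}
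Let $\alpha=r/m\in(0,1]$ be in lowest terms, let $B=m-1+r(h+1)$, and let $p>(B+h)d$. The random relay code of order $p$ is $(k,\alpha)$-universal for some $k$ with
\[
\frac kN\ge\frac mB\Big(1-\frac{(B+h)d}{p}\Big).
\]
Consequently $\Pi_{\mathcal G}(\alpha)\le B/m=1+h\alpha+(r-1)/m$.
\end{theorem}

\begin{proof}
Let $C$ be a one-shot code with setting $\theta^*$. We construct the terminal code in four steps.

$\bullet$ i) \textit{Lines through $\theta^*$.} Take $P=\pi(\Gamma_p)$, where
\[
\pi(\beta)=\theta^*+\frac{1}{1+\beta_1}(1,\beta_2,\dots,\beta_d).
\]
The map $\pi$ is a bijection from $\{\beta_1>-1\}$ to an open half-space. If $f$ has degree at most $p$, then $(1+\beta_1)^pf(\pi(\beta))$ is a polynomial in $\beta$ of degree at most $p$. If $f$ vanishes on $P$, this polynomial vanishes on $\Gamma_p$, hence identically, and so $f=0$. Thus $P$ is $p$-unisolvent, and Lemma~\ref{lem:virtual} applies.

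The set $P$ lies on $\binom{p+d-1}{d-1}=n_pd/(p+d)$ lines through $\theta^*$, one for each $(\beta_2,\dots,\beta_d)$. Divide the points of each line into groups of $B$, discarding fewer than $B$ points per line. The number of groups does not depend on $\theta^*$ and is at least $(n_p/B)(1-Bd/p)$. We will send $m$ samples per group, which together with Eq.~(\ref{eq:ratio}) gives the stated bound on $k/N$.

Fix a group and parametrize its line as $\theta^*+zv$. Write $H(\theta^*+zv)=\sum_{j\ge0}H_jz^j$, so that $H_0=H(\theta^*)$ and $H_j=0$ for $j>h$. Let $u_0,\dots,u_{m-1}$ be the stacked outputs of the encoders of $C$ on the $m$ samples. Put $\eta=\sigma^{1/m}\le1$. It suffices to deliver each $H_0u_i$ with root-mean-square error $O(\eta^r)=O(\sigma^\alpha)$. The receivers then apply the decoders of $C$, and the triangle inequality gives Eq.~(\ref{eq:universal}).

$\bullet$ ii) \textit{Weights.} Put $g=m-r$, and let $0=w_0<\dots<w_{m-1}=rg$ list the multiples of $r$ or of $g$ in $[0,rg]$. For $g\ge1$ there are $(g+1)+(r+1)-2=m$ of them, because $r$ and $g$ are coprime. For $g=0$ we have $r=m=1$, and the list is $w_0=0$. For $0\le c\le r$, define $i_c$ by $w_{i_c}=cg$. Call the indices $i_1,\dots,i_{r-1}$ \textit{split} and the others \textit{plain}. The plain indices are exactly those with $r\mid w_i$. For $1\le c\le r$ define
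\[
U_c(z)=\sum_{i=i_{c-1}}^{i_c}\pm\,\eta^{-w_i}z^iu_i ,
\]
where the sign is negative if $i=i_c$ and $c<r$, and positive otherwise. Each split index occurs in two consecutive polynomials with opposite signs, so
\begin{equation}\label{eq:telescope}
\sum_{c=1}^rU_c(z)=\sum_{i\text{ plain}}\eta^{-w_i}z^iu_i .
\end{equation}

$\bullet$ iii) \textit{Encoding.} The polynomial $\eta^{cg}z^{-i_{c-1}}U_c(z)$ has degree at most $i_c-i_{c-1}$ and contains only nonnegative powers of $\eta$. The sources send its values through $i_c-i_{c-1}+h+1$ virtual uses of the group. The encoders are thus bounded, and the $r$ polynomials together occupy $m-1+r(h+1)=B$ uses.

By interpolation in $z$, the receivers obtain the coefficients of $Y_c(z)=H(\theta^*+zv)U_c(z)$. Those of degree below $i_{c-1}$ are known to be zero, and the others carry noise $O(\eta^{m-cg})$. Write $Y_{c,i}$ for the coefficient of $z^i$. If $i\ge i_{c-1}$, then $w_i\ge(c-1)g$. Hence, for all $c$ and all $0\le i<m$, the receivers know $\eta^{w_i}Y_{c,i}$ up to noise $O(\eta^{m-g})=O(\eta^r)$.

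$\bullet$ iv) \textit{Decoding.} A split index $i=i_c$ is the lowest degree that occurs in $U_{c+1}$, so $\eta^{w_i}Y_{c+1,i}=H_0u_i$. For a plain index $i$, Eq.~(\ref{eq:telescope}) gives
\[
\sum_{c=1}^r\eta^{w_i}Y_{c,i}=H_0u_i+\sum_{j<i,\ j\text{ plain}}\eta^{w_i-w_j}H_{i-j}u_j .
\]
Every exponent $w_i-w_j$ here is a positive multiple of $r$. In both cases $H_0u_i$ is recovered with error $O(\eta^r)$.
\end{proof}

The necessary and sufficient conditions combine as follows.

\begin{corollary}\label{cor:main}
For every $h\ge1$ and $0<\alpha\le1$,
\[
1+h\alpha\ \le\ \Pi_h(\alpha)\ \le\ 1+(h+1)\alpha .
\]
If $1/\alpha$ is an integer, then $\Pi_h(\alpha)=1+h\alpha$.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:converse} as $q\to\infty$. For rational $\alpha$, Theorem~\ref{thm:noisy} gives the upper bound, and it gives $1+h\alpha$ when $r=1$. Since $\Pi_h$ is nondecreasing, the upper bound extends to irrational $\alpha$ by approximation from above.
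\end{proof}

\section{Evaluation}

In place of experiments, we work out two cases exactly.

First take $\alpha=2/3$, so that $\sigma=\eta^3$. The sources send the polynomials $\eta u_0-zu_1$ and $\eta u_1+zu_2$, each through $h+2$ virtual uses. The constant terms of the two received polynomials give $H_0u_0$ and $H_0u_1$ with noise $O(\eta^2)$. The linear coefficient of the second is $H_0u_2+\eta H_1u_1$, which contains too much interference. The quadratic coefficient of the first is $\eta H_2u_0-H_1u_1$, and adding $\eta$ times it leaves $H_0u_2+\eta^2H_2u_0$. The expansion is $(2h+4)/3$, against the lower bound $(2h+3)/3$.

The second case shows that the factor $q/(q+h)$ in Theorem~\ref{thm:converse} cannot be dropped. It uses the subset indexing familiar from coded caching \citep{maddahali}. Let $h=1$ and $q=2s+1$. Index the coordinates of each relay input by the $s$-subsets of $\ints_q$, and those of each output by the $(s+1)$-subsets, so that $N=\binom qs$. Whenever $b\notin A$, the relay adds coordinate $A$ of input $j$ to coordinate $A\cup\{b\}$ of output $j+b$. For shift $a$, the sources use only the $k=\binom{q-1}{s}$ sets $A$ that avoid $a$, and the receivers read the coordinates $A\cup\{a\}$. No interference reaches these coordinates, so $\loss_\sigma=O(\sigma^2)$. The expansion is $N/k=2q/(q+1)$, which is exactly the bound of Theorem~\ref{thm:converse} at $\alpha=1$.

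\textbf{Limitation.} The block length $\binom{p+h+d}{d}$ is exponential in the number $d$ of relay coefficients, and we have not controlled the constant in Eq.~(\ref{eq:universal}). The schemes therefore establish limits and are not practical designs. The noise exponent is taken at fixed block length, and all nodes are linear, as in \citet{cheng}. When $1/\alpha$ is not an integer, our bounds leave a gap of at most $\alpha$.

\section{Conclusion}

On every acyclic network, task-awareness can be confined to the terminals without raising the noiseless loss in the limit of long blocks. Under noise, the worst-case extra bandwidth is the depth times the desired error exponent, up to one unit of depth. Random relays attain this trade-off, and when the exponent is the reciprocal of an integer no fixed linear design has a better worst case.

It remains to find $\Pi_{\mathcal G}(\alpha)$ for an individual network, to close the gap at the other exponents, and to decide whether designed relays can achieve the guarantee of Theorem~\ref{thm:noiseless} with a block length polynomial in $d$.

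\end{document}
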